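# From Hereditary Sparsity To Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A large margin gives every subset of a training set a sparse consistent kernel expansion. We prove a converse and use it to learn with very little margin. Charge an expansion its number of terms times its largest output at an expansion point, measured in units of its smallest output on the data. Let $h$ be the largest charge that any subset requires. For a separable sample of size $m$ in the unit ball with margin $\kappa^{-1/2}$, we show that $\lambda_{\min}\kappa\le h\le 4\kappa$, where $\lambda_{\min}$ is the least eigenvalue of the Gram matrix. We then give a polynomial time algorithm whose generalisation error, at fixed confidence, is of order $h\,2^{O(\sqrt{\log(4\kappa/h)})}\ln^2(m)/m$, with no assumption on the spectrum. The margin thus enters only through a subpolynomial factor. The classifier is a vote of kernel machines rather than a single expansion. The hard margin support vector machine has no such guarantee: it can need order $\kappa^{1/4}$ examples when $h\le 12$.

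## 1 Introduction

Margin and sparsity are the two standard explanations of why kernel classifiers generalise. Graepel, Herbrich and Williamson [10] connected them by reading Novikoff's theorem [15] as a statement about sparsity. If some classifier has margin $\kappa^{-1/2}$ on data in the unit ball, then the perceptron finds a consistent expansion with at most $\kappa$ terms, and a compression argument [14] bounds its error. They suggested that sparsity may be the more fundamental of the two properties.

The margin theory has since been made sharp. The perceptron and the support vector machine (SVM) both have error $O(\kappa/m)$ [11, 12], and the SVM has error $O(\dim/m)$ in finite dimension [4]. Sparsity has remained the less useful property, for a computational reason. A large margin classifier need only exist for an efficient algorithm to profit from it, whereas a sparsity bound [9] applies once a sparse classifier has been found. Exhaustive search takes time exponential in the number of terms. The general guarantees for convex and greedy substitutes depend polynomially on the size of the coefficients or on a condition number [16]. Spectral refinements [13, 19] help when the eigenvalues are suitably distributed.

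This paper asks whether the existence of sparse classifiers can replace the margin for an efficient algorithm. A margin provides more than one sparse classifier. It provides one for *every subset* of the data, with expansion points close to the margin. We keep these two properties and measure them by a number $h$, the *hereditary sparsity*. We show that they suffice: *a polynomial time algorithm replaces $\kappa$ in the error bound by $h^{1-\epsilon}\kappa^{\epsilon}$ for every $\epsilon>0$*, up to a constant depending on $\epsilon$ and logarithmic factors. To our knowledge, no earlier efficient algorithm has been shown to achieve subpolynomial dependence on the margin under a sparsity assumption alone, with no condition on the dimension or the spectrum.

Several ingredients are borrowed. Bounding an algorithm's performance by the optimum over all subsets is familiar from discrepancy theory [1]. Well-conditioned subsets come from restricted invertibility [3, 17]. Training a hinge loss classifier on kernel principal components is the kernel projection machine [2]. The route from a weak learner to a compression scheme by boosting is standard [6, 8]. Our contributions are the converse inequality of Theorem 1 and the label independent decomposition of Theorem 3, which makes that inequality usable for any spectrum.

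Section 2 defines hereditary sparsity, and Section 3 derives a margin from it. Section 4 contains the algorithm and its error bound. Section 5 compares it with the SVM.

## 2 Hereditary Sparsity in Dual Space

Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$ be a kernel with $k(x,x)\le1$. Let $Z$ be a training set of $m$ examples $(x_i,y_i)$ with $y_i\in\{-1,+1\}$, and put $\mathbf z_i=y_i\phi(x_i)$. We call $\langle\mathbf w,\mathbf z_i\rangle$ the *output* of $\mathbf w$ at example $i$. For $S\subseteq Z$, let $K_S$ be the Gram matrix of the inputs in $S$. Its eigenvalues are $\lambda_1(K_S)\ge\lambda_2(K_S)\ge\cdots$. Multiplying its rows and columns by the labels does not change them.

If $Z$ is separable, its inverse squared margin is

$$\kappa(Z)=\min\{\|\mathbf w\|^2:\ \langle\mathbf w,\mathbf z_i\rangle\ge1\text{ for all } i\}.$$

The minimiser $\mathbf w^*$ is the SVM solution.[^1] By the Karush–Kuhn–Tucker conditions, it is the unique feasible vector of the form

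$$\mathbf w^*=\sum_i\beta_i\mathbf z_i,\qquad \beta_i\ge0,\qquad \beta_i>0\ \Rightarrow\ \langle\mathbf w^*,\mathbf z_i\rangle=1. \tag{1}$$

In particular $\kappa(Z)=\sum_i\beta_i$.

**Definition 1 (Cost of an Expansion).** Let $\mathbf w=\sum_{j\in S}\alpha_j\mathbf z_j$, with real coefficients, have positive output at every example of $S$. Its *cost on $S$* is $\|\boldsymbol\alpha\|_0\cdot\rho$, where

$$\rho=\frac{\max_{j:\alpha_j\ne0}\langle\mathbf w,\mathbf z_j\rangle}{\min_{i\in S}\langle\mathbf w,\mathbf z_i\rangle}\ \ge1 .$$

The ratio $\rho$ equals one when all expansion points lie on the margin, as support vectors do. Nothing is required of the signs or sizes of the coefficients, of $\|\mathbf w\|$, or of how large the remaining outputs are.

**Definition 2 (Hereditary Sparsity).** For separable $Z$, the *hereditary sparsity* is

$$h(Z)=\max_{\emptyset\ne S\subseteq Z}\ \inf\{\text{cost on } S \text{ of a consistent expansion over } S\}.$$

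Neither $h$ nor $\kappa$ increases when examples are deleted or repeated.

As an illustration, take $k(x,x')=e^{-|x-x'|}$ on $[0,1]$ and labels that change sign $c$ times. Given $S$, interpolate the labels at the first and last point of each run of equal labels. Inside a run the interpolant is a combination of $e^{x}$ and $e^{-x}$ with equal end values, so its output is at least $1/\cosh(1/2)$. Hence $h\le 2(c+1)\cosh(1/2)$. Yet distinct inputs have a Gram matrix of full rank, and two opposite labels at distance $\Delta$ force $\kappa\ge2/\Delta$.

## 3 A Converse of Novikoff's Theorem

The upper bounds in our first theorem are variants of known sparsity guarantees [5, 10, 18]. The lower bound is the converse.

**Theorem 1 (Margin and Sparsity).** *For every separable training set $Z$,*

$$\lambda_{\min}(K_Z)\,\kappa(Z)\ \le\ h(Z)\ \le\ \min\{4\kappa(Z),\ \operatorname{rank}K_Z\}. \tag{2}$$

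*Proof.* Fix $S\subseteq Z$. By (1) and Carathéodory's theorem for cones, the SVM solution on $S$ has an expansion with at most $\operatorname{rank}K_Z$ terms and $\rho=1$.

Next write $\kappa=\kappa(Z)$ and $\mathbf w_\alpha=\sum_{i\in S}\alpha_i\mathbf z_i$. Maximise

$$F(\boldsymbol\alpha)=\tfrac32\|\boldsymbol\alpha\|_1-\tfrac12\|\mathbf w_\alpha\|^2$$

over vectors of non-negative integers. The maximum is attained, because $\|\boldsymbol\alpha\|_1\le\langle\mathbf w^*,\mathbf w_\alpha\rangle\le\sqrt\kappa\,\|\mathbf w_\alpha\|$. Let $f_i$ be the outputs of a maximiser. Raising $\alpha_i$ by one does not increase $F$, so $f_i\ge\frac32-\frac12\|\mathbf z_i\|^2\ge1$. Lowering a positive $\alpha_j$ by one does not increase $F$ either, so $f_j\le2$. Therefore

$$\|\boldsymbol\alpha\|_1^2/\kappa\le\|\mathbf w_\alpha\|^2=\sum_j\alpha_jf_j\le2\|\boldsymbol\alpha\|_1 .$$

Thus $\|\boldsymbol\alpha\|_0\le2\kappa$ and $\rho\le2$, and the cost is at most $4\kappa$.

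For the lower bound, assume $\lambda=\lambda_{\min}(K_Z)>0$, and let $S=\{i:\beta_i>0\}$ in (1). Take any consistent expansion $\mathbf w$ over $S$, with support $B$, and scale its outputs so that $\min_{i\in S}f_i=1$. The vector $\mathbf f_B$ is the product of $\boldsymbol\alpha_B$ with a symmetric matrix whose eigenvalues are at least $\lambda$. Hence $\lambda\|\boldsymbol\alpha\|_2\le\|\mathbf f_B\|_2\le\rho\sqrt{|B|}$. Since $\mathbf w^*$ has output one on $S$,

$$\kappa=\sum_{i\in S}\beta_i\le\sum_{i\in S}\beta_if_i=\langle\mathbf w^*,\mathbf w\rangle=\sum_{j\in B}\alpha_j\le\sqrt{|B|}\,\|\boldsymbol\alpha\|_2\le\frac{|B|\rho}{\lambda}.$$

So every consistent expansion over $S$ costs at least $\lambda\kappa$. $\square$

On well-conditioned data, then, margin and hereditary sparsity agree up to a constant, and the perceptron makes at most $h/\lambda_{\min}$ mistakes.

The factor $\rho$ cannot be dropped from the lower bound in (2). Suppose that $\|\mathbf z_i\|=1$ and $\langle\mathbf z_i,\mathbf z_j\rangle=\epsilon\in(0,1)$ for $i\neq j$. Any single example is a consistent expansion, with $\rho=1/\epsilon$. Here $\lambda_{\min}\kappa$ tends to $(1-\epsilon)/\epsilon$ as $m$ grows.

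Gram matrices are usually very badly conditioned, so Theorem 1 says little about a whole sample. Heredity lets us apply it to subsets of our choice. We choose them by the following result, which is the case $\varepsilon=1/2$, with the identity operator, of the theorem of Spielman and Srivastava.

**Theorem 2 (Restricted Invertibility [17]).** *Let $\mathbf v_1,\dots,\mathbf v_s\in\mathbb R^j$ satisfy $\sum_i\mathbf v_i\mathbf v_i^{\top}=I$. A deterministic polynomial time algorithm finds $\lfloor j/4\rfloor$ of these vectors whose Gram matrix has all eigenvalues at least $j/(4s)$.*

We use a dichotomy. If the spectrum is fairly flat over some range of indices, then this range yields a subset to which Theorem 1 applies with little loss. If it is flat nowhere, then it falls so quickly that the data are effectively low dimensional.

For positive integers $H$ and $r$, put

$$n=H\,2^{13r+12},\qquad j_t=H\,2^{7r+6t+4}\quad(t=0,\dots,r). \tag{3}$$

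Thus $j_t=64j_{t-1}$ and $n=256j_r$.

**Definition 3 (Spectral Splitting).** Given a list of $n$ inputs, start with $S=\{1,\dots,n\}$. While $|S|\ge n/16$, write $\lambda_j=\lambda_j(K_S)$ and remove a *piece* $Q$ from $S$ as follows.

1. If $\lambda_{j_r}\le2^{-r^2}\lambda_{j_0}$, take $Q=S$.
2. Otherwise let $t\in\{1,\dots,r\}$ be least with $\lambda_{j_{t-1}}\le2^r\lambda_{j_t}$. Form the $|S|\times j_t$ matrix of the leading orthonormal eigenvectors of $K_S$. Apply Theorem 2 to its rows, and let $Q$ be the $j_t/4$ selected indices.

In the second case $t$ exists, because the product of the $r$ ratios $\lambda_{j_{t-1}}/\lambda_{j_t}$ is less than $2^{r^2}$. The procedure never looks at a label.[^2] It leaves fewer than $n/16$ indices outside the pieces, and each piece has at least $32$ elements.

**Theorem 3 (Margin on the Pieces).** *Suppose that the $n$ inputs carry labels for which $h\le H$ and $\kappa\le H2^{r^2}$. Then every piece $Q$ satisfies*

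$$\kappa(Q)\,\lambda_{D+1}(K_Q)\le\frac{|Q|}{16},\qquad D=\lfloor|Q|/16\rfloor. \tag{4}$$

*Proof.* In the first case, $|Q|\ge n/16$ gives $D\ge j_r$. The trace of $K_Q$ is at most $|Q|$, so $\lambda_{j_0}\le|Q|/j_0$. Hence

$$\kappa(Q)\,\lambda_{D+1}(K_Q)\le H2^{r^2}\cdot2^{-r^2}\frac{|Q|}{j_0}\le\frac{|Q|}{16}.$$

In the second case, $\lambda_{j_t}>0$, and $K_S$ dominates $\lambda_{j_t}$ times the projection onto its $j_t$ leading eigenvectors. This projection is the Gram matrix of the rows given to Theorem 2. Restricting to $Q$ gives $\lambda_{\min}(K_Q)\ge\lambda_{j_t}j_t/(4n)$. By Theorem 1,

$$\kappa(Q)\le\frac{4nH}{j_t\lambda_{j_t}}.$$

Moreover $D=j_t/64=j_{t-1}$, so eigenvalue interlacing gives $\lambda_{D+1}(K_Q)\le\lambda_{j_{t-1}}\le2^r\lambda_{j_t}$. From (3) we have $256\,nH2^r=j_1^2\le j_t^2$. Therefore

$$\kappa(Q)\,\lambda_{D+1}(K_Q)\le\frac{4nH2^r}{j_t}\le\frac{j_t}{64}=\frac{|Q|}{16}.\qquad\square$$

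Inequality (4) says that each piece has a large margin when measured against its own spectrum. The scale may differ from piece to piece. The sample size $n$ is exponential in $r$, while the permitted value of $\kappa$ is exponential in $r^2$. This difference is the source of our gain.

## 4 Main Result

We first turn (4) into a prediction rule. For a piece $Q$, let $(\lambda_a,\mathbf u_a)$ be the eigenpairs of $K_Q$. Let

$$\mathbf p_i=\big(\sqrt{\lambda_a}\,u_{a,i}\big)_{a\le D}\in\mathbb R^D$$

be the leading kernel principal components of $x_i$. With $\mu=1/(2H2^{r^2})$ and $I\subseteq Q$, define

$$J_I(\mathbf v)=\sum_{i\in I}\big(1-y_i\langle\mathbf v,\mathbf p_i\rangle\big)_++\frac\mu2\|\mathbf v\|^2 .$$

To predict the label at position $l\in Q$ from the other labels, minimise $J_{Q\setminus\{l\}}$ and return the sign of $\langle\mathbf v,\mathbf p_l\rangle$. At a position outside all pieces, predict $+1$.

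**Lemma 1 (Leave-One-Out Lemma).** *Under the assumptions of Theorem 3, this rule is wrong at no more than $5n/16$ of the $n$ positions.*

*Proof.* Fix a piece $Q$ of size $q$, and let $\mathbf w^*$ be its SVM solution. The vector $(\langle\mathbf w^*,\phi(x_i)\rangle)_{i\in Q}$ equals $\sum_ac_a\sqrt{\lambda_a}\,\mathbf u_a$ for coefficients with $\sum_ac_a^2\le\kappa(Q)$. Put $\mathbf c=(c_a)_{a\le D}$. Then

$$\langle\mathbf w^*,\phi(x_i)\rangle=\langle\mathbf c,\mathbf p_i\rangle+e_i,\qquad\sum_ie_i^2=\sum_{a>D}\lambda_ac_a^2\le\frac q{16},$$

by (4). The hinge loss of $2\mathbf c$ at $i$ is at most $(2|e_i|-1)_+\le e_i^2$. Consequently $J_Q(2\mathbf c)\le q/16+1$.

Let $\mathbf v$ minimise $J_Q$, and put $f_i=y_i\langle\mathbf v,\mathbf p_i\rangle$. Optimality means that some $\boldsymbol\beta\in[0,1]^Q$ satisfies

$$\mu\mathbf v=\sum_i\beta_iy_i\mathbf p_i,\qquad\beta_i=1\text{ if }f_i<1,\qquad\beta_i=0\text{ if }f_i>1 .$$

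These conditions define a polytope. Choose a vertex of it, so that at most $D$ coordinates of $\boldsymbol\beta$ are fractional. Also

$$\sum_i\beta_i=\sum_i\beta_i(1-f_i)+\sum_i\beta_if_i=\sum_i(1-f_i)_++\mu\|\mathbf v\|^2\le2J_Q(\mathbf v)\le\frac q8+2 .$$

Since $q\ge32$, at most $D+q/8+2\le q/4$ coordinates are non-zero.

If $\beta_l=0$, then $f_l\ge1$, and $\mathbf v$ also satisfies the optimality conditions for the strictly convex function $J_{Q\setminus\{l\}}$. The prediction at $l$ is then correct. Summing over the pieces and adding the remainder gives at most $n/4+n/16$ errors. $\square$

A list $U$ of $n-1$ examples and a position $l\in\{1,\dots,n\}$ define a classifier $g_{U,l}$. To classify $x$, it inserts $x$ into $U$ at position $l$, splits the $n$ inputs, and applies the rule above. We boost these classifiers.

**Definition 4 (Spectral Voting).** Given $Z$ of size $m\ge2$ and $\delta\in(0,1)$, put $T=\lceil17\ln m\rceil$ and $M=\lceil16\ln(2T/\delta)\rceil$. Call a pair $(H,r)$ *admissible* if $d=Tn\le m/2$, with $n$ as in (3). Try the admissible pairs in order of increasing $d$, as follows.

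1. Give every example weight one.
2. Draw $U$ iid from $Z$ in proportion to the weights, and draw $l$ uniformly. Repeat until $g_{U,l}$ has weighted error at most $1/3$ on $Z$. If $M$ draws fail, abandon the pair.
3. Keep $g_{U,l}$, and double the weights of the examples that it misclassifies.
4. If $T$ classifiers have been kept, stop and return their majority vote. Otherwise go to step 2.

If no pair succeeds, return a constant classifier.

There are at most $m$ admissible pairs, and each has $n\le m$. Training and prediction therefore take time polynomial in $m$ and $\ln(1/\delta)$. The algorithm is told neither $h$ nor $\kappa$.

**Lemma 2 (Compression Lemma for Votes).** *Let $Z$ be drawn iid from any distribution. With probability at least $1-\delta/2$, any vote that Definition 4 can return for an admissible pair has generalisation error at most*

$$\frac2m\Big((d+1)\ln m+\ln\frac2\delta\Big). \tag{5}$$

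*Proof.* The total weight grows by a factor of at most $4/3$ for each classifier kept. An example misclassified by at least $T/2$ of them would have weight at least $2^{T/2}$. This exceeds $m(4/3)^T$, because $\frac{17}2\ln\frac98>1$. So a returned vote is consistent with $Z$.

For a given pair, the vote is determined by $T(n-1)$ indices into $Z$ and $T$ positions. There are at most $m^d$ such choices. For a fixed choice, at least $m-d\ge m/2$ examples are independent of the vote. The probability that the vote is consistent and has error above $\varepsilon$ is thus at most $e^{-\varepsilon m/2}$. Take $\varepsilon$ equal to (5), and apply the union bound over the choices and the admissible pairs, as in [14]. $\square$

> **Theorem 4 (Hereditary Sparsity Bound).** *There is a universal constant $C$ with the following property. Take any kernel with $k(x,x)\le1$, any distribution, any $m\ge2$ and any $\delta\in(0,1)$. With probability at least $1-\delta$ over the training set $Z$ and the algorithm's draws, if $Z$ is separable then the classifier of Definition 4 has generalisation error at most*
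>
> $$\frac Cm\Big(h^*\ln^2m+\ln\frac1\delta\Big),\qquad h^*=h(Z)\cdot2^{13\sqrt{\log_2(4\kappa(Z)/h(Z))}} . \tag{8}$$

*Proof.* Fix a separable $Z$ and put

$$H=\lceil h(Z)\rceil,\qquad r=\Big\lfloor\sqrt{\log_2(4\kappa(Z)/h(Z))}\Big\rfloor+1 .$$

The logarithm is non-negative by Theorem 1. Then $h(Z)\le H$, $\kappa(Z)\le H2^{r^2}$ and $n\le2^{26}h^*$. Since $T\le19\ln m$, the value $d=Tn$ is $O(h^*\ln m)$. If $(H,r)$ is not admissible, then the bound exceeds one for a suitable $C$. So assume that it is admissible.

Let $P$ be any distribution on $Z$, and draw $U$, $l$ and a test example as in step 2, the test example also from $P$. Inserting the test example into $U$ at position $l$ gives a list with law $P^n$, independent of $l$. Every such list satisfies the assumptions of Theorem 3. By Lemma 1, the expected $P$-error of $g_{U,l}$ is at most $5/16$. By Markov's inequality, each draw in step 2 therefore succeeds with probability at least $1/16$.

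The pair $(H,r)$ is consequently abandoned with probability at most $Te^{-M/16}\le\delta/2$. Outside this event, the algorithm returns a vote for this pair or for an earlier one, whose value of $d$ is no larger. Lemma 2 now gives the stated bound. $\square$

The theorem is the mirror image of the main result of [10]. There, the existence of a large margin classifier certifies a sparse classifier that was learned without it. Here, the existence of sparse classifiers certifies a combination of margin classifiers that was learned without them. The algorithm never finds the expansions of Definition 2.

Since $13\sqrt\ell\le\epsilon\ell+169/(4\epsilon)$ for all $\ell\ge0$,

$$h^*\le C_\epsilon\,h^{1-\epsilon}\kappa^{\epsilon}\qquad\text{for every }\epsilon\in(0,1].$$

This has three consequences.

- Taking $\epsilon=1$ recovers the margin bound, up to a constant and logarithmic factors.
- If $h$ is bounded, the margin enters only through $\exp(O(\sqrt{\ln\kappa}))$. A margin that is any inverse polynomial in $m$ still gives error $m^{-1+o(1)}$.
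- Suppose that every subset has a consistent expansion with $s$ terms and geometric margin at least $\gamma$, with no assumption on $\rho$. Then $\rho\le1/\gamma$ automatically, and $h^*\le s\,\gamma^{-1-o(1)}$ as $\gamma\to0$. The margin bound would give $\gamma^{-2}$.

The linear dependence on $h$ cannot be improved. Any labelling of $H\ge2$ orthonormal inputs has $h=\kappa=H$, and on this family every learner has worst case error $\Omega(H/m)$ for $m\ge H$ [7].

## 5 Consequences for Support Vector Machines

Table 1 places the new bound among the earlier ones.

| algorithm | $m\times$ error bound | time |
|---|---|---|
| perceptron, SVM [10, 11, 12] | $\kappa$ | polynomial in $m$ and $\kappa$ |
| SVM [4] | dimension | polynomial in $m$ |
| search over all small supports | $h$ | $m^{O(h)}$ |
| Theorem 4 | $h\,2^{O(\sqrt{\log(4\kappa/h)})}$ | polynomial in $m$ |

Table 1: Guarantees on separable samples at fixed confidence, omitting constants and logarithmic factors.

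One might hope that a better analysis would give Theorem 4 for the SVM itself. This is impossible.

**Theorem 5 (Failure of the SVM).** *For every $N\ge2$ there is a distribution whose support has $h\le12$ and $\kappa=\Theta(N^4)$, such that for every $m\le N/2$ the hard margin SVM has generalisation error at least $1/4$ with probability at least $1-3(5/6)^m$.*

*Proof.* Let $\mathbf e_0,\dots,\mathbf e_3,\mathbf g_1,\dots,\mathbf g_N$ be orthonormal, and write $w_a=\langle\mathbf w,\mathbf e_a\rangle$. Put $u_i=i/(4N)$, $\sigma^2=1/(24N)$ and $\tau=\sigma^2/N$. The signed examples are

$$\mathbf z_i=\mathbf e_0+u_i\mathbf e_1+\sigma\mathbf g_i,\qquad\mathbf a_\pm=\mathbf e_3+\tau(\mathbf e_2-\mathbf e_0\pm\mathbf e_1),\qquad\mathbf b=-\mathbf e_3,$$

with arbitrary labels. Each $\mathbf z_i$ has probability $1/(2N)$, and each of the three *special* examples has probability $1/6$. All squared norms lie in $[1,2]$. A common rescaling into the unit ball changes neither $h$ nor the predictions of the SVM.

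The vector $\mathbf e_0+(1+2/\tau)\mathbf e_2-\mathbf e_3$ has all outputs equal to one. Any vector with outputs at least one on the special examples has $w_2-w_0\ge2/\tau$. Hence $\kappa=\Theta(\tau^{-2})=\Theta(N^4)$.

*Sparsity.* Consider a subset $S$. Suppose first that $S$ does not contain $\mathbf b$ together with one of $\mathbf a_\pm$. Add up one $\mathbf z_j$ and one special example from $S$, omitting a type that is absent. All outputs on $S$ then lie in $[0.9,1.2]$, so the cost is below $3$. If $S$ contains no $\mathbf z_i$, Theorem 1 gives cost at most $3$.

In the remaining case, $S$ contains $\mathbf b$, at least one of $\mathbf a_\pm$, and some $\mathbf z_i$. We expand over the special examples of $S$ and one $\mathbf z_j$. These vectors are linearly independent, so their outputs can be prescribed. We prescribe output one at $\mathbf b$ and at $\mathbf z_j$. The coefficient of $\mathbf z_j$ is $\alpha=w_0+w_2$, and for $i\ne j$,

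$$\langle\mathbf w,\mathbf z_i\rangle=1+(u_i-u_j)w_1-\sigma^2\alpha .$$

This is at least one provided that $j$ minimises $u_iw_1$ in $S$ and $|w_1|\ge\alpha/6$.

If $S$ contains both $\mathbf a_\pm$, prescribe output $3$ at $\mathbf a_+$ and output $1$ at $\mathbf a_-$, and take the least $j$. Then $w_1=1/\tau$ and $w_2-w_0=3/\tau$. The output at $\mathbf z_j$ gives

$$(1+2\sigma^2)\alpha=2+(3-2u_j)/\tau\le6/\tau .$$

So $w_1\ge\alpha/6$, and the cost is at most $12$.

If $S$ contains only $\mathbf a_\epsilon$, where $\epsilon=\pm1$, prescribe output one there and let $j$ minimise $\epsilon u_j$. Put $c=1-\epsilon u_j\in[3/4,5/4]$. We have $w_0=\alpha-w_2$ and $w_1=u_j\alpha+\epsilon w_2$. The outputs at $\mathbf a_\epsilon$ and $\mathbf z_j$ give

$$3w_2-c\alpha=2/\tau,\qquad(1+u_j^2+\sigma^2)\alpha-cw_2=1 .$$

As $c^2/3<1$, these equations force $\alpha>0$. They also give $w_2\ge c\alpha/3$. Hence $\epsilon w_1\ge(1-2c/3)\alpha\ge\alpha/6$, and the cost is at most $3$.

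*The SVM.* With the stated probability, the sample contains all three special examples. Let $I$ index the $\mathbf z_i$ that it contains, and put $q=|I|$. Define

$$w_0=\frac{q/\sigma^2-2/\tau}{2+q/\sigma^2},\qquad w_2=w_0+\frac2\tau,\qquad\beta=\frac{1-w_0}{\sigma^2}.$$

Since $q/\sigma^2\le1/\tau$, we have $-1/\tau\le w_0<0$. Also $q\beta=w_0+w_2<w_2$. The vector

$$\mathbf w=w_0\mathbf e_0+w_2\mathbf e_2-\mathbf e_3+\beta\sigma\sum_{i\in I}\mathbf g_i$$

has output one on the whole sample. It is a combination of the sample with coefficient $\beta$ on each $\mathbf z_i$, coefficients $(w_2\mp\beta\sum_{i\in I}u_i)/(2\tau)$ on $\mathbf a_\pm$, and coefficient $1+w_2/\tau$ on $\mathbf b$. All of these are positive, so $\mathbf w$ is the SVM solution by (1). Its output at every unseen $\mathbf z_i$ is $w_0<0$, and the unseen $\mathbf z_i$ have total probability at least $1/4$. $\square$

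At $m=\lfloor N/2\rfloor$, the SVM thus errs on a quarter of this distribution, while the algorithm of Definition 4 has error $N^{-1+o(1)}$. Three nearly dependent examples dominate the norm of the SVM solution. To reduce that norm, the SVM memorises the other examples, although a four-term expansion classifies them all.

## 6 Conclusion

Hereditary sparsity is implied by a large margin and by a low dimension, and it can hold when both fail. We have shown that it in turn produces a large margin on pieces of the data that can be chosen without the labels. This is enough for efficient learning with only subpolynomial dependence on the margin of the whole sample. In this sense, the suggestion of [10] that sparsity is the more fundamental property holds for efficient algorithms too.

The result has limits. It concerns separable samples, and its constants are far too large for practical use. It needs sparse expansions for all subsets, and it pays for expansion points that lie far from the margin. We do not know whether the dependence on $\kappa$ can be removed altogether. Nor do we know whether a single consistent expansion with $h\,\kappa^{o(1)}$ terms can be found in polynomial time.

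## Footnotes

[^1]: Throughout, the SVM is the hard margin machine without a bias term, and a zero output counts as an error.

[^2]: All ties, including the choice of eigenvectors, are resolved by fixed measurable rules. Running times count kernel evaluations and operations on real numbers, and treat eigendecompositions and convex quadratic programs as polynomial time operations.

## References

[1] N. Bansal. Constructive algorithms for discrepancy minimization. In *Symposium on Foundations of Computer Science*, 2010.

[2] G. Blanchard, P. Massart, R. Vert, and L. Zwald. Kernel projection machine: a new tool for pattern recognition. In *Advances in Neural Information Processing Systems 17*, 2004.

[3] J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57:137–224, 1987.

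[4] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Conference on Learning Theory*, 2020.

[5] A. Cotter, S. Shalev-Shwartz, and N. Srebro. Learning optimally sparse support vector machines. In *International Conference on Machine Learning*, 2013.

[6] O. David, S. Moran, and A. Yehudayoff. Supervised learning through the lens of compression. In *Advances in Neural Information Processing Systems 29*, 2016.

[7] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261, 1989.

[8] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121:256–285, 1995.

[9] T. Graepel, R. Herbrich, and J. Shawe-Taylor. Generalisation error bounds for sparse linear classifiers. In *Conference on Computational Learning Theory*, pages 298–303, 2000.

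[10] T. Graepel, R. Herbrich, and R. C. Williamson. From margin to sparsity. In *Advances in Neural Information Processing Systems 13*, pages 210–216, 2000.

[11] S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. In *Algorithmic Learning Theory*, 2021.

[12] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[13] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Feature adaptation for sparse linear regression. In *Advances in Neural Information Processing Systems 36*, 2023.

[14] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California Santa Cruz, 1986.

[15] A. Novikoff. On convergence proofs for perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[16] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20:2807–2832, 2010.

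[17] D. A. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics*, 190:83–91, 2012.

[18] V. Vapnik. *Statistical Learning Theory*. John Wiley and Sons, 1998.

[19] R. C. Williamson, A. J. Smola, and B. Schölkopf. Generalization performance of regularization networks and support vector machines via entropy numbers of compact operators. *IEEE Transactions on Information Theory*, 47:2516–2532, 2001.
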